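# Graded and Pulsed Averaging in Distributed PI-Control of Power System Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies PI-controllers whose integral states are averaged over a communication graph. For linearized lossless power networks, Andreasson, Dimarogonas, Sandberg and Johansson obtained stability for arbitrary PI gains and slow averaging, under a compatibility condition between the electrical and communication Laplacians. We remove this condition in two ways. On every connected, or rooted directed, communication graph, geometrically decreasing link weights give stability for all sufficiently slow averaging. The weights are computed from bounds on the network and the integral gains. If the weights are prescribed, averaging in short, strong and well separated pulses gives stability instead. With unbiased measurements, both designs restore the frequency and share the load, and neither needs small integral gains.

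Convergence is global and exponential for lossless networks whose line flows and integral feedback have slopes between positive constants, and for linear lossy networks under a local damping condition. For sinusoidal flows it is local. We also show that grading is unavoidable: symmetric weights that work under slow averaging for a simple family of radial networks have a Laplacian condition number exponential in the communication diameter. On paths and rings this matches our construction up to a logarithmic factor in the exponent.

## I. Introduction

Local integrators can remove the frequency error of a power system. They do not determine how the generators divide the load, and they drift apart under biased measurements. Averaging the integral states over a communication network addresses both problems [1], [2]. The closed loop then contains two networks, and its stability depends on how they interact.

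Andreasson et al. [1, Lemma 3, Corollary 4] considered the linearized lossless swing equation with electrical Laplacian $L$ and symmetric communication Laplacian $\gamma\mathcal L_c$. They assumed that

$$x^TL\mathcal L_cx\ge0\quad\text{for all }x. \tag{1}$$

Their conclusion is that, for arbitrary PI gains and all small $\gamma>0$, the frequency is restored and the load is shared in proportion to the integral gains $K^I$. Condition (1) holds when $\mathcal L_c$ is a multiple of $L$. On other communication graphs it can fail for every choice of weights (Section V-D).

Later work avoids (1) by two routes. Energy-based proofs [3]–[6] use lossless lines, two-way links, linear integral feedback, and weights matched to the gains so that $K^I\mathcal L_c$ is symmetric. With symmetric weights, this forces equal integral gains. With general convex generation costs the effective integral gains depend on the unknown load, so they cannot be matched in advance. Simpson-Porco [7] allows convex costs, directed graphs and general stable plants, but the integral action itself must be sufficiently slow.

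Our results need neither (1), nor matching, nor slow integral action. To our knowledge, no earlier guarantee for this controller dispenses with all three. We treat plants that are globally exponentially stable under the local PI loops and have a monotone steady-state response. On any rooted graph, constant graded weights then give global exponential convergence, and so does a pulsed gain with arbitrary weights. These assumptions hold for lossless networks with slope-restricted flows and feedback, and for sufficiently damped linear lossy networks. With unbiased measurements, one decreasing schedule of weights even works for all these systems, with no knowledge of their parameters. A lower bound shows that the exponential spread of the graded weights is inherent to robust slow averaging with symmetric weights on paths and rings.

Stabilization by widely separated diagonal gains goes back to Fisher and Fuller [8], and our Lyapunov function follows the pattern of nested singular perturbations [9]. The additional ingredient is a maximum principle, which gives the required signs when nodes join one growing cluster. The pulsed design is related to periodic decentralized feedback [10] and to the use of several consensus rounds per optimization step [11].

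Section II states the problem, and Section III proves the lower bound. Section IV analyses the two designs. Section V applies them to power systems and contains the main result, Corollary 6. Section VI discusses limitations.

## II. Model and problem setup

We write $|\cdot|$ for the maximum norm and its induced matrix norm, $\mathbf 1$ for the vector of ones, $e_k$ for the unit vectors, and $\operatorname{osc}v=\max_iv_i-\min_iv_i$.

Consider a plant $\dot x=f_0(x,u)$, $y=y(x)$, with one input and one output at each of $n\ge2$ nodes. Constant disturbances are included in $f_0$. For the constant reference $r$, we assume that $\frac{d}{dt}Hx=y-r$ for some matrix $H$. In a power system, $Hx$ consists of phase angles in a frame rotating at the reference frequency. The controller does not measure $Hx$. It is

$$\dot z_i=r_i-y_i-\sum_jc_{ij}(t)(z_i-z_j),\qquad u_i=K_i^P(r_i-y_i)+\varphi_i(z_i). \tag{2}$$

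The weights $c_{ij}\ge0$ are piecewise continuous, and vanish unless node $i$ receives from node $j$. Their Laplacian is $\mathcal L(t)$. The controller of [1] has $\varphi_i(z_i)=K_i^Iz_i$ and $\mathcal L=\gamma\mathcal L_c$, with $\mathcal L_c$ symmetric.

The communication graph is assumed to be *rooted*: the nodes can be numbered so that each $k\ge2$ receives from some node $k^-<k$. Every connected undirected graph is rooted.

In the variable $w=z+Hx$, the closed loop takes the form

$$\dot x=f(x,w),\qquad \dot w=-\mathcal L(t)z,\qquad z=w-Hx. \tag{3}$$

Holding $w$ constant amounts to running the local PI loops without communication.

**Assumption 1.** The map $f$ is globally Lipschitz. There are a globally Lipschitz $C^1$ map $x^*$ and constants $C_0\ge1$, $\mu>0$ such that $f(x^*(w),w)=0$ and, for every constant $w$,

$$|x(t)-x^*(w)|\le C_0e^{-2\mu t}|x(0)-x^*(w)|.$$

**Assumption 2.** For every $w$, the matrix $P(w)=H\,\partial x^*/\partial w$ has row sums one and all entries at least $\alpha>0$.

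In particular $\alpha\le1/n\le1/2$. The objective is that $y\to r$ and that all $z_i$ tend to a common value.

## III. Slow averaging with comparable weights

We first show that (1) cannot simply be deleted. Consider the model of [1],

$$M\ddot\delta+D\dot\delta+L\delta=p+u,\qquad y-r=\dot\delta, \tag{4}$$

with $M,D$ positive diagonal, under the controller of [1].

A *two-hub system* is specified by two buses $a\ne b$ and a set $F$ with $a\in F$, $b\notin F$. The other buses of $F$ are joined to $a$, the other buses outside $F$ are joined to $b$, and $a$ is joined to $b$. All lines have weight one. The integral gains are $100n$ at $a$ and $b$, and one elsewhere.

**Theorem 1.** *Let $\mathcal L_c$ be a symmetric Laplacian with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. Let $\Delta$ be the diameter of its graph, counted in links. If*

$$\lambda_n/\lambda_2<2^{\Delta/252-3}, \tag{5}$$

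*then there is a two-hub system that, for every $M,D,K^P$, has exponentially diverging frequencies for all sufficiently small $\gamma>0$.*

*Proof.* For $\sigma>0$, let $R_\sigma=\sigma(\sigma I+\mathcal L_c)^{-1}$. Its row $R_\sigma(i,\cdot)$ is the distribution of the Markov chain with generator $-\mathcal L_c$, started at $i$ and stopped at an independent exponential time of rate $\sigma$.

*Step 1.* We claim that there are $\sigma$, $F$, $a\in F$ and $b\notin F$ with

$$R_\sigma(b,F)-R_\sigma(a,F)\ge\tfrac14. \tag{6}$$

Suppose not, and let $\mathcal A_\sigma=\{i:R_\sigma(i,i)\le1/8\}$. The spectral decomposition gives

$$\tfrac12R_{2\sigma}(i,i)\le R_\sigma(i,i)\le R_{2\sigma}(i,i),\qquad \frac{\sigma}{\sigma+\lambda_n}\le R_\sigma(i,i)\le\frac1n+\frac{\sigma}{\lambda_2}.$$

Hence $\mathcal A_{2\sigma}\subseteq\mathcal A_\sigma$, and $\mathcal A_{\lambda_n/4}$ is empty. Since (5) forces $n\ge16$, the set $\mathcal A_\sigma$ contains all nodes when $\sigma\le\lambda_2/16$.

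By the strong Markov property, the chain started at $i$ visits $j$ before stopping with probability $R_\sigma(i,j)/R_\sigma(j,j)$. Outside $\mathcal A_{2\sigma}$ we have $R_\sigma(j,j)>1/16$. The expected number of distinct nodes visited outside $\mathcal A_{2\sigma}$ is therefore at most 16. The probability of visiting 64 such nodes is at most $1/4$.

Let $b\in\mathcal A_\sigma$, and suppose that the ball of radius 126 around $b$ misses $\mathcal A_{2\sigma}$. We show that this ball contains $\mathcal A_\sigma$. Otherwise, take $a\in\mathcal A_\sigma$ outside it, and let $G$ be the ball of radius 63 around $b$. To leave $G$ from $b$, or to enter $G$ from $a$, the chain must visit 64 nodes outside $\mathcal A_{2\sigma}$. Thus $R_\sigma(b,G)-R_\sigma(a,G)\ge1/2$. Replacing $G$ by $F=(G\cup\{a\})\setminus\{b\}$ lowers this difference by at most $R_\sigma(a,a)+R_\sigma(b,b)\le1/4$. This gives (6), a contradiction.

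Consequently, if $\mathcal A_{2\sigma}$ is empty, then $\mathcal A_\sigma$ has diameter at most 126. If it is nonempty, every node of $\mathcal A_\sigma$ lies within distance 126 of it. Each halving of $\sigma$ thus adds at most 252 to the diameter of $\mathcal A_\sigma$. At most $\log_2(\lambda_n/\lambda_2)+3$ halvings lead from the empty set to the whole graph. This contradicts (5) and proves the claim.

*Step 2.* Take the two-hub system given by (6), and put

$$U=[e_a,\ e_b],\qquad \Phi=[\mathbf 1_F,\ \mathbf 1_{F^c}],\qquad X=I+R_{\sigma/2}-\Phi U^T.$$

The matrix $(K^I)^{-1}L+R_{\sigma/2}$ differs from $X$ only in the two hub rows, by a matrix of norm less than $1/50$.

Let $B=(I+R_{\sigma/2})^{-1}=I-\frac12R_\sigma$ and $Q=U^TR_\sigma\Phi$. Since $U^T\Phi=I_2$, we have $I_2-U^TB\Phi=Q/2$. Therefore

$$\det X=\frac{\det Q}{4\det B},\qquad X^{-1}=B+2B\Phi Q^{-1}U^TB. \tag{7}$$

Here $\det B>0$ and $|B|\le3/2$. The matrix $Q$ is stochastic, with $\det Q=R_\sigma(a,F)-R_\sigma(b,F)\le-1/4$, so $|Q^{-1}|\le8$. Hence $\det X<0$ and $|X^{-1}|<38$. Every matrix within distance $1/50$ of $X$ is then nonsingular, and so $\det(L+K^IR_{\sigma/2})<0$.

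A number $s>0$ is a closed-loop eigenvalue if

$$\det\big(s^2M+s(D+K^P)+L+K^IR_{s/\gamma}\big)=0.$$

Indeed, a null vector $\delta$ gives the mode $(\delta,\dot\delta,z)=(\delta,s\delta,-R_{s/\gamma}\delta)e^{st}$. For small $\gamma$, the determinant is negative at $s=\gamma\sigma/2$. It is positive for large $s$, so it has a positive zero. ∎

## IV. Distributed PI-control by graded and pulsed averaging

Assumptions 1 and 2 hold throughout this section. The letter $C$ denotes constants that depend only on $n$, $|H|$ and the constants in these assumptions.

Let $Z(w)=w-Hx^*(w)$ be the integral state at which the local loops settle. For $k\ge2$, set $\beta_k=1$ if the link between $k$ and $k^-$ is used in both directions, and $\beta_k=0$ otherwise. Define

$$b_k=e_k-\beta_ke_{k^-},\qquad g_k=Z_k-Z_{k^-}\quad(2\le k\le n),\qquad g_{n+1}=\operatorname{osc}Z.$$

The next lemma provides one coordinate for each of these links.

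**Lemma 2.** *There is a vector $w^*$, unique up to adding multiples of $\mathbf 1$, such that $Z(w^*)=z^*\mathbf 1$ for a scalar $z^*$. There are also $C^1$ functions $\xi_2,\dots,\xi_n$ of $w$, vanishing at $w^*$, with the following properties, where $s_k=\sum_{j=2}^{\min(k,n)}|\xi_j|$.*

*(a) $\nabla\xi_k^Tb_j=0$ for $j<k$, $\ \nabla\xi_k^Tb_k=1$, and $|\nabla\xi_k^Tv|\le\alpha^{-1}\operatorname{osc}v$ for all $v$.*

*(b) $\operatorname{osc}(w-w^*)\le3s_n/\alpha$, and $|g_k|\le6s_k/\alpha$ for $2\le k\le n+1$.*

*(c) $\xi_kg_k\ge2\alpha\xi_k^2-6|\xi_k|s_{k-1}/\alpha$ for $2\le k\le n$.*

*Proof.* Integration along a segment gives $Z(w+v)-Z(w)=(I-\bar P)v$, where $\bar P$ is stochastic with entries at least $\alpha$. The vector $\nu=(I-\bar P)v$ has entries $\nu_i=\sum_j\bar P_{ij}(v_i-v_j)$. Hence $|\nu|\le\operatorname{osc}v$, and

$$\nu_i\ge\alpha\operatorname{osc}v\ \text{ if }v_i=\max v,\qquad \nu_i\le-\alpha\operatorname{osc}v\ \text{ if }v_i=\min v. \tag{8}$$

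Let $E_k=\operatorname{span}(b_2,\dots,b_k)$ and $E_1=\{0\}$. Every $v\in E_k$ is supported on $\{1,\dots,k\}$. It is also orthogonal to the nonnegative vector $\psi$ defined by $\psi_1=1$, $\psi_j=\beta_j\psi_{j^-}$. Thus $\min v\le0\le\max v$, and both extremes are attained in $\{1,\dots,k\}$. By (8),

$$\operatorname{osc}(\nu_1,\dots,\nu_k)\ge2\alpha\operatorname{osc}v\ge2\alpha|v|,\qquad v\in E_k. \tag{9}$$

Restrict $(g_2,\dots,g_k)$ to the affine space $w+E_k$ of dimension $k-1$. By (9), this map is bi-Lipschitz onto its image and has invertible derivative. Its image is closed and open, so it is a diffeomorphism onto $\mathbb R^{k-1}$. Hence $w+E_k$ contains exactly one point $\Pi_kw$ at which $Z_1=\dots=Z_k$. This point is a $C^1$ function of $w$, by the implicit function theorem. Set

$$\Pi_1w=w,\qquad \pi_k(w)=w-\Pi_kw,\qquad \xi_k(w)=e_k^T\pi_k(w).$$

By (8), two points at which $Z$ has equal entries differ by a multiple of $\mathbf 1$. This proves the claim about $w^*$, and shows that $\Pi_nw\in w^*+\mathbb R\mathbf 1$.

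For $v\in E_k$ we have $\pi_k(w+v)=\pi_k(w)+v$, which gives the identities in (a). For arbitrary $w,w'$, let $v=\pi_k(w')-\pi_k(w)\in E_k$. The first $k$ entries of $Z(\Pi_kw')-Z(\Pi_kw)=(I-\bar P)(w'-w-v)$ are equal. So (9) gives

$$|v|\le\operatorname{osc}v\le\alpha^{-1}\operatorname{osc}(w'-w), \tag{10}$$

which completes (a).

Now let $v=\Pi_{k-1}w-\Pi_kw$. Then $v\in E_k$ and $v_k=\xi_k$. The point $w'=\Pi_kw+\xi_kb_k$ lies in $w+E_{k-1}$, so $v=\xi_kb_k-\pi_{k-1}(w')$. Since $\pi_{k-1}(\Pi_kw)=0$, inequality (10) yields

$$\operatorname{osc}v\le2(1+\alpha^{-1})|\xi_k|\le3|\xi_k|/\alpha.$$

Summing gives $\operatorname{osc}(w-\Pi_kw)\le3s_k/\alpha$. Each $g_k$ is 2-Lipschitz with respect to $\operatorname{osc}$ and vanishes at $\Pi_{\min(k,n)}w$. This proves (b).

For (c), keep the same $v$ and suppose $\xi_k>0$. The vector $\nu=Z(\Pi_{k-1}w)-Z(\Pi_kw)$ has $\nu_1=\dots=\nu_{k-1}$. Because $v_k>0$, the minimum of $v$ is attained among the first $k-1$ nodes. By (8), their common value of $\nu$ is at most $-\alpha\operatorname{osc}v$. The maximum of $v$ must then be attained at $k$, so $\nu_k\ge\alpha\operatorname{osc}v$. Hence

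$$g_k(\Pi_{k-1}w)=\nu_k-\nu_{k^-}\ge2\alpha\xi_k.$$

The case $\xi_k<0$ is symmetric. Finally, $|g_k(w)-g_k(\Pi_{k-1}w)|\le6s_{k-1}/\alpha$, which gives (c). ∎

We measure the error by

$$\mathcal E=|\tilde x|+\operatorname{osc}(w-w^*),\qquad \tilde x=x-x^*(w).$$

Since $y-r=Hf(x,w)$ and $z=Z(w)-H\tilde x$, we have $|y-r|+|z-z^*\mathbf 1|\le C\mathcal E$.

Let $\epsilon=\alpha^6/3000$. We call the weights *graded* if

$$c_{kk^-}=\gamma_k>0,\quad c_{k^-k}=\beta_k\gamma_k\quad(2\le k\le n),\qquad \gamma_{k+1}\le\epsilon\gamma_k\quad(2\le k<n), \tag{11}$$

and all other weights lie in $[0,\epsilon\gamma_n/n]$.

**Theorem 3.** *Under Assumptions 1 and 2, there is $\bar\gamma>0$ with the following property. If the weights are graded and $\gamma_2(t)\le\bar\gamma$ for all $t\ge t_0$, then every solution of (3) satisfies*

$$\mathcal E(t)\le C\exp\Big(-\frac\alpha2\int_{t_0}^t\gamma_n(s)\,ds\Big)\,\mathcal E(t_0).$$

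**Note 1.** On an undirected graph, graded weights can be chosen constant, symmetric and positive on every link, as in [1]. Time-varying weights may change arbitrarily fast.

*Proof.* Put $q=\sqrt\epsilon\le\alpha^3/54$ and $\gamma_{n+1}=\epsilon\gamma_n$. Let

$$\zeta_k=\sqrt{\gamma_k}\,|\xi_k|,\qquad a_l=\sqrt{\gamma_l}\,|g_l|,\qquad S^2=\sum_{k=2}^n\zeta_k^2.$$

For any vector $v$,

$$\mathcal Lv=\sum_{k=2}^n\gamma_k(v_k-v_{k^-})b_k+\mathcal L'v,\qquad |\mathcal L'v|\le\gamma_{n+1}\operatorname{osc}v, \tag{12}$$

where $\mathcal L'$ collects the remaining links.

We use Young's convolution inequality, with $\sum_{i\ge0}q^i\le2$ and $\sum_{i\ge1}q^i\le2q$. Lemma 2(b) gives $a_l\le\frac6\alpha\sum_{j\le l}q^{l-j}\zeta_j$. Hence $\|a\|_2\le12S/\alpha$, and $|\mathcal LZ|\le C\sqrt{\gamma_2}\,S$. By (12) and Lemma 2(a), (c),

$$\begin{aligned}
\sum_k\xi_k\nabla\xi_k^T\mathcal LZ
&\ge\sum_k\gamma_k\xi_kg_k-\frac2\alpha\sum_{k<l}|\xi_k|\gamma_l|g_l|\\
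&\ge2\alpha S^2-\frac6\alpha\sum_{j<k}q^{k-j}\zeta_j\zeta_k-\frac2\alpha\sum_{k<l}q^{l-k}\zeta_ka_l\\
&\ge\Big(2\alpha-\frac{12q}\alpha-\frac{48q}{\alpha^2}\Big)S^2\ \ge\ \alpha S^2.
\end{aligned}$$

Equation (12) and Lemma 2(a) also give $|\nabla\xi_k^T\mathcal Lv|\le C\gamma_k|v|$. Since $\dot w=-\mathcal LZ+\mathcal LH\tilde x$, we obtain

$$\sum_k\xi_k\dot\xi_k\le-\alpha S^2+C\sqrt{\gamma_2}\,S|\tilde x|,\qquad |\dot w|\le C\sqrt{\gamma_2}\,S+C\gamma_2|\tilde x|. \tag{13}$$

For the local loops we use a standard converse Lyapunov function [12]. Let $\phi$ be the flow for constant $w$, and set

$$W(x,w)=\sup_{t\ge0}e^{\mu t}|\phi(t;x,w)-x^*(w)|.$$

Then $|\tilde x|\le W\le C_0|\tilde x|$. The supremum is attained on $[0,\mu^{-1}\log C_0]$, so $W$ is globally Lipschitz. For constant $w$ it decays at least at rate $\mu$. Along (3), therefore, $\dot W\le-\mu W+C|\dot w|$ almost everywhere.

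The function $V=W^2+\sum_k\xi_k^2$ does not depend on the weights. By Lemma 2(a), (b), it lies between two positive multiples of $\mathcal E^2$. By (13),

$$\tfrac12\dot V\le-\mu W^2-\alpha S^2+C\sqrt{\gamma_2}\,SW+C\gamma_2W^2.$$

For small $\bar\gamma$, the right side is at most $-\frac\mu2W^2-\frac\alpha2S^2\le-\frac\alpha2\gamma_nV$. Integration completes the proof. ∎

When the weights are prescribed, the scalar gain can be varied instead.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $\mathcal L_c$ be the Laplacian of any rooted graph with positive weights. Choose $A>0$ so that*

$$\operatorname{osc}(e^{-A\mathcal L_c}v)\le\tfrac{n\alpha}8\operatorname{osc}v\quad\text{for all }v.$$

*Let $\mathcal L(t)=(A/\tau)\mathcal L_c$ on the intervals $[jT,jT+\tau)$, $j=0,1,\dots$, and $\mathcal L(t)=0$ otherwise. There are $\bar\tau,\bar T>0$, independent of $\mathcal L_c$ and $A$, such that for $0<\tau\le\bar\tau$ and $T\ge\bar T$, every solution of (3) satisfies*

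$$\mathcal E(t)\le C(1-n\alpha/2)^{\lfloor t/T\rfloor}\mathcal E(0).$$

**Note 2.** Every sufficiently large $A$ is admissible, because consensus converges on a rooted graph.

*Proof.* Take $\tau\le1\le T$. Let $\tilde z=z-z^*\mathbf 1$, $\rho=\operatorname{osc}(w-w^*)$ and $J(t)=\int_0^t|\dot x|$. During the first pulse, $\dot{\tilde z}=-(A/\tau)\mathcal L_c\tilde z-H\dot x$. The matrices $e^{-s\mathcal L_c}$, $s\ge0$, are stochastic, so variation of constants gives

$$\big|w(t)-w(0)-(e^{-At\mathcal L_c/\tau}-I)\tilde z(0)\big|\le CJ(t). \tag{14}$$

Thus $|\tilde x(t)|$, and hence $\dot J(t)$, is at most $C(\mathcal E(0)+J(t))$. Grönwall's inequality gives $J(\tau)\le C\tau\mathcal E(0)$. After the pulse, $w$ is constant. Hence $\mathcal E(t)\le C\mathcal E(0)$ on $[0,T]$, and

$$|\tilde x(T)|\le Ce^{-2\mu(T-1)}\mathcal E(0). \tag{15}$$

As in Lemma 2, $\tilde z(0)=(I-\bar P)(w(0)-w^*)-H\tilde x(0)$. By (14), up to an error of size $C\tau\mathcal E(0)$,

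$$w(T)-w^*=\bar P(w(0)-w^*)+H\tilde x(0)+e^{-A\mathcal L_c}\tilde z(0).$$

The matrix $\bar P-\alpha\mathbf 1\mathbf 1^T$ is nonnegative with row sums $1-n\alpha$, so $\operatorname{osc}(\bar Pv)\le(1-n\alpha)\operatorname{osc}v$. Also $\operatorname{osc}\tilde z(0)\le2\rho(0)+C|\tilde x(0)|$. For some constant $C_1>0$, therefore,

$$\rho(T)\le\big(1-\tfrac34n\alpha+C\tau\big)\rho(0)+C_1|\tilde x(0)|.$$

Choose $\bar\tau$ with $C\bar\tau\le n\alpha/8$. By (15), we can choose $\bar T$ so that

$$4C_1|\tilde x(T)|\le\tfrac{n\alpha}8\rho(0)+C_1|\tilde x(0)|.$$

Since $n\alpha\le1$, adding these inequalities shows that $\rho+4C_1|\tilde x|$ contracts by the factor $1-n\alpha/2$ in each period. ∎

## V. Power transmission systems

### A. Introduction

Consider a connected network of $N\ge n$ buses, of which the first $n$ carry the controller (2). In a frame rotating at $\omega^{\rm ref}$, the frequencies are $\omega_i=\omega^{\rm ref}+\dot\delta_i$, and

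$$m_i\ddot\delta_i+d_i\dot\delta_i=p_i+u_i-\sum_{j\sim i}f_{ij}(\delta_i-\delta_j). \tag{16}$$

Here $m_i,d_i>0$, the net injections $p_i$ are constant, and $u_i=0$ for $i>n$. The controlled buses have $K_i^P\ge0$ and $r_i=\omega^{\rm ref}$. They measure $y_i=\omega_i+\eta_i$, where $\eta$ is a constant bias.

The flows and the integral feedback are $C^1$, with

$$0<\underline k\le f_{ij}'\le\overline k,\qquad 0<\underline K\le\varphi_i'\le\overline K. \tag{17}$$

Put $\Gamma_i=d_i+K_i^P$, with $K_i^P=0$ for $i>n$. We treat two cases.

**(L) Lossless lines.** $f_{ji}(-\theta)=-f_{ij}(\theta)$. No further condition is imposed.

**(R) Linear lossy lines.** $f_{ij}(\theta)=k_{ij}\theta$, with $k_{ij}\ne k_{ji}$ allowed, and $\varphi_i(z)=K_i^Iz$. At every bus, $\Gamma_i^2\ge2m_i\sum_jk_{ij}$.

Case (L) contains the model (4) of [1]. The inequality in (R) is the small-signal certificate of Gholami and Sun [13], and it does not involve the integral gains.

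Let $h$ be the diameter and $\deg$ the largest degree of the electrical graph. Set

$$\Lambda=\overline K+\overline k\deg,\qquad \alpha=\frac{\underline K}{\Lambda}\Big(\frac{\underline k}{\Lambda}\Big)^h. \tag{18}$$

### B. Decentralized PI-control

**Lemma 5.** *Let $\eta=0$ and let (17) hold. In cases (L) and (R), Assumptions 1 and 2 hold with $x=(\delta,\dot\delta)$, $Hx=(\delta_1,\dots,\delta_n)$ and $\alpha$ given by (18). The constants do not depend on $p$ or on translations of the $\varphi_i$.*

*Proof.* By (17), $f$ is globally Lipschitz. For constant $w$, the dynamics are $M\ddot\delta+\Gamma\dot\delta+G(\delta,w)=0$, where $M=\operatorname{diag}(m_i)$, $\Gamma=\operatorname{diag}(\Gamma_i)$ and

$$G_i=\sum_{j\sim i}f_{ij}(\delta_i-\delta_j)-p_i-\varphi_i(w_i-\delta_i).$$

The last term is absent for $i>n$. We have $\partial G/\partial\delta=L+K$. Here $L$ is the Laplacian with weights $f_{ij}'$, and $K=\operatorname{diag}(\varphi_i')$ is padded with zeros. These matrices lie in a compact set of irreducibly diagonally dominant matrices, so their inverses are uniformly bounded.

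By Hadamard's global inverse theorem, $G(\cdot,w)$ has a unique zero $\delta^*(w)$. Its Jacobian consists of the first $n$ columns of $(L+K)^{-1}K$, and is bounded. The row sums are one, because $(L+K)\mathbf 1=K\mathbf 1$. Write $L+K=\Lambda(I-Y)$. Then $Y$ is nonnegative with spectral radius below one, and $Y_{ij}\ge\underline k/\Lambda$ on every line. Keeping one shortest path in the series $\sum_lY^l$ gives the lower bound (18). This proves Assumption 2.

In case (L), $L+K$ is symmetric. Thus $G=\nabla_\delta\Psi$, where the Hessian of $\Psi$ lies between fixed positive multiples of $I$. With $\tilde\delta=\delta-\delta^*(w)$, consider

$$\Psi(\delta)-\Psi(\delta^*)+\tfrac12\dot\delta^TM\dot\delta+\kappa\,\tilde\delta^TM\dot\delta.$$

Its derivative is $-\dot\delta^T(\Gamma-\kappa M)\dot\delta-\kappa\tilde\delta^T\Gamma\dot\delta-\kappa\tilde\delta^TG$. For small $\kappa>0$, both the function and the negative of its derivative lie between positive multiples of $|\tilde\delta|^2+|\dot\delta|^2$, uniformly in $w$ and $p$. This gives Assumption 1.

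In case (R), let $\ell_i=\sum_jk_{ij}$ and $\chi_i(s)=m_is^2+\Gamma_is+K_{ii}+\ell_i$. For real $\nu$,

$$|\chi_i(\mathrm i\nu)|^2-\ell_i^2=(K_{ii}-m_i\nu^2)^2+2\ell_iK_{ii}+(\Gamma_i^2-2m_i\ell_i)\nu^2\ge2\ell_iK_{ii}.$$

The polynomial $\chi_i$ is Hurwitz, so the maximum modulus principle for $1/\chi_i$ extends this bound to $\operatorname{Re}s\ge0$. There, $s^2M+s\Gamma+L+K$ is irreducibly diagonally dominant and hence nonsingular. This gives Assumption 1. ∎

### C. Distributed PI-control

We can now state the main result.

**Corollary 6.** *Consider (16) under (2) and (17), in case (L) or (R), with any rooted communication graph. The following statements hold for every $p$ and every initial state.*

1. ***Constant weights.*** *Let $\mathcal L=\gamma\mathcal L_c$, where $\mathcal L_c$ is constant and graded for the value of $\alpha$ in (18). There is $\bar\gamma>0$, independent of $p$ and $\eta$, such that for all $0<\gamma<\bar\gamma$, every frequency converges exponentially to $\hat\omega=\omega^{\rm ref}-\varpi^T\eta$. Here $\varpi^T\mathcal L_c=0$ and $\varpi^T\mathbf 1=1$, so $\varpi=\mathbf 1/n$ for symmetric weights. If $\eta=0$, then $u_i\to\varphi_i(z^*)$ for all $i\le n$, with a common $z^*$.*

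2. ***Prescribed weights.*** *Let $\eta=0$. For arbitrary positive link weights, the pulsed gain of Theorem 4 gives $\omega_i\to\omega^{\rm ref}$ and $u_i\to\varphi_i(z^*)$ exponentially.*

3. ***Unknown parameters.*** *Let $\eta=0$. Give the tree links in (11) the weights $\gamma_k(t)=(\log(t+e))^{1-k}$, and all other links weight zero. Then the same limits are reached, with error $O\big(\exp(-ct/\log^{n-1}t)\big)$ for some $c>0$.*

**Remark 1.** For linear feedback, the limit is $u=z^*K^I\mathbf 1$, which is the sharing property in [1]. More generally, let $J_i$ be $C^2$ generation costs with second derivatives between positive constants. Take $\varphi_i(z)=(J_i')^{-1}(\kappa z)$, with any $\kappa>0$. The marginal costs then agree in the limit, so in case (L) the limit minimizes $\sum_iJ_i(u_i)$ subject to power balance. The theorem of [7] requires $\kappa$ to be small.

**Remark 2.** Suppose that the flows are sinusoidal and $\eta=0$. Consider an equilibrium at which all $f_{ij}'>0$, and whose linearization falls under (L) or (R). By Lyapunov's indirect method, the designs in parts 1 and 2 make it locally exponentially stable, up to a common rotation of the angles.

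*Proof.* For $\eta=0$, parts 1 and 2 follow from Lemma 5 and Theorems 3 and 4, since a positive multiple of graded weights is graded. In part 3, solutions exist for all time because the dynamics are globally Lipschitz. From some time $t_0$ on, $1/\log(t+e)\le\min(\epsilon,\bar\gamma)$. Theorem 3 then applies, and

$$\int_{t_0}^t\gamma_n\ge\frac{t-t_0}{\log^{n-1}(t+e)}.$$

It remains to treat $\eta\ne0$ in part 1. The range of $\mathcal L_c$ is $\varpi^\perp$, so there is $z^\circ$ with $\gamma\mathcal L_cz^\circ=(\varpi^T\eta)\mathbf 1-\eta$. Replace $z$ by $z-z^\circ$, and pass to the frame rotating at $\hat\omega$. This gives an unbiased system with a different $p$ and translated $\varphi_i$. By Lemma 5, the same $\bar\gamma$ applies. ∎

### D. Examples

*Five buses.* Let the communication graph be the path $1,2,3,4,5$ with positive symmetric weights. Let the electrical lines be $\{1,4\}$, $\{2,4\}$, $\{3,4\}$ and $\{3,5\}$, with unit weights. The principal minor of $L\mathcal L_c$ on $\{1,2,5\}$ is

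$$\det\begin{bmatrix}c_{12}&-c_{12}&c_{45}\\-c_{12}&c_{12}+c_{23}&c_{45}\\0&c_{23}&c_{45}\end{bmatrix}=-c_{12}c_{23}c_{45}<0.$$

Thus no choice of weights satisfies (1). Corollary 6 nevertheless supplies stabilizing weights for every choice of PI gains.

These weights must depend on bounds for the gains. For $a=3$, $b=4$ and $F=\{3,5\}$,

$$R_\sigma(a,F)-R_\sigma(b,F)=-\frac{\sigma}{5c_{34}}+O(\sigma^2).$$

By (7), $\det X<0$ for small $\sigma$. Step 2 of the proof of Theorem 1 then shows that, whatever the weights, sufficiently large integral gains at buses 3 and 4 cause instability for all small $\gamma$. Replacing $(M,\Gamma,\gamma)$ by $(\gamma^2M,\gamma\Gamma,1)$ only rescales time. Hence no constant symmetric weights on this path can replace the schedule in part 3.

*Long paths and rings.* Consider symmetric weights on a path or ring that stabilize every two-hub system for all small $\gamma$. Theorem 1 forces $\lambda_n/\lambda_2\ge e^{\Omega(n)}$. All two-hub systems satisfy Assumption 2 with $\alpha=(101n)^{-4}$, so the graded weights $\gamma_k=\epsilon^{k-2}$ achieve $\lambda_n/\lambda_2\le e^{O(n\log n)}$. The construction is therefore optimal up to a logarithmic factor in the exponent.

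## VI. Discussion and Conclusions

For the power systems of Section V, we have shown that the communication graph need not resemble the electrical network, even when the integral gains are large, unequal or load dependent. It suffices to grade the weights or to pulse the averaging gain. If the weights are prescribed and the gain is constant, Theorem 1 shows that slow averaging can be unstable.

The results have limits. Graded weights can make load sharing very slow and sensitive to bias, so the matched design of [3]–[5] remains preferable where it applies. The pulsed and scheduled designs were analysed only without bias, and sinusoidal flows only locally. Unlike [7], we need the local PI loops to be stable at the chosen gains, which must be checked separately when turbine dynamics are included. Finally, the lower bound concerns symmetric weights under slow averaging, and it leaves open the spread needed on graphs of small diameter.
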